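# On-line Learning from Signal Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a player in a repeated matrix game with imperfect monitoring can minimize regret while looking only at the frequencies of the signals, in the manner of fictitious play. The target is the Partial Observation Bayes Envelope (POBE). We give a linear condition under which exponential weights on the signal counts attain it. When the player has only a slight effect on an invertible channel, and the rewards are nondegenerate with an equalizer, this condition is also necessary. If the signals identify the opponent's play but do not outnumber his actions, then for almost every signalling structure no rule of this kind works, unless some action is always optimal. For general games we prove that the question is undecidable, even with eleven signals and almost perfect monitoring.

## 1 Introduction

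Under perfect monitoring a regret minimizing player needs to know very little about the past. Hannan's rule [1] and smooth fictitious play [2] use only the number of times each action of the opponent has been played. Under imperfect monitoring the natural substitute is the number of times each signal has been observed. We call this vector the *tally*. It is all that is available when successive decisions are made by different people who share only a summary statistic. Our question is when the tally suffices.

As an illustration, consider a clinic whose patients have disease A or disease B. Treatment 1 cures only A, and treatment 2 cures only B. After the treatment a test is performed, and the clinic records only the numbers of positive and negative results. The test is exact after treatment 1, but treatment 2 disturbs it. The entries below give the reward and the probability of a positive result, with $0\le\alpha,\beta<1/2$.

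| | Disease A | Disease B |
|---|---|---|
| Treatment 1 | $(1,\ 0)$ | $(0,\ 1)$ |
| Treatment 2 | $(0,\ \alpha)$ | $(1,\ 1-\beta)$ |

A doctor who remembers the results in order can correct each one for the mixture of treatments then in use, and do as well as the better treatment. It will follow from Theorems 1 and 2 that the two recorded numbers suffice if and only if $\alpha=\beta$. Otherwise every rule based on them, however irregular, can be made to suffer linear regret.

Rustichini [3] identified the right target under imperfect monitoring and proved that it is attainable. Mannor and Shimkin [4], who named it the POBE, proposed to work in the space of signal frequencies. Their algorithm keeps the signal frequency and a pessimistic estimate of the reward. It attains the POBE when the opponent alone affects the signals, and they proposed a weaker convex envelope for the remaining games. Explicit strategies for all games were given in [5], the worst-case regret was reduced to order $t^{2/3}$ in [6, 7], and the regret exponent of a given game was characterized in [8]. For the classical regret see the classification in [9]. These later strategies leave the signal space: they record the player's own choices and reweight the observations. Other restricted strategies have been studied, among them functions of the regret vector [10], functions of additive statistics under full information [11], and strategies with bounded memory [12]. We know of no earlier study of which games can be learned from the tally.

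We prove three things.

- The tally suffices whenever it reveals the differences between positively weighted regrets (Theorem 1). This covers the case treated in [4], with no blocks and no reward estimate.
- In large classes of games nothing else works (Theorems 2 and 3). In particular the signal space approach fails for almost every identifiable structure with few signals (Corollary 1).
- No algorithm decides in general whether the tally suffices (Theorem 4). Approachability of polytopes is settled by a one-shot test, but no computable test can do the same here.

The negative results concern an opponent who sees the past signals. They need no continuity or computability assumption on the player's rule.

## 2 The Model

The player P1 and the opponent P2 have finite action sets $\mathcal A$ and $\mathcal B$, and $\mathcal S$ is a finite set of signals. Their sizes are $A$, $B$ and $S$. Action $a$ has a row vector of rewards $r_a\in\mathbb R^B$ and an $S\times B$ matrix $P_a$, whose column $b$ is the law of the signal under $(a,b)$. For $p\in\Delta(\mathcal A)$ we write $r_p=\sum_a p(a)r_a$ and $P_p=\sum_a p(a)P_a$.

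At stage $t$, P1 draws $a_t$ from a mixed action $p_t$, P2 simultaneously chooses $b_t$, and a signal $s_t$ is generated. P2 may use the entire past. Let $\hat r_t$ be the average reward and $q_t$ the empirical distribution of P2's actions. With $Q(q)=\{q'\in\Delta(\mathcal B):P_aq'=P_aq\text{ for all }a\}$, the POBE is
$$r^*(q)=\max_{p}\ \min_{q'\in Q(q)} r_pq'. \tag{1}$$
A strategy *attains* a function $\varphi$ if $\liminf_t(\hat r_t-\varphi(q_t))\ge0$ almost surely against every strategy of P2.

The tally is $N_t=\sum_{m\le t}e_{s_m}$, where $e_s$ are the unit vectors. We write $|y|$ for the sum of the coordinates of $y$, so $|N_t|=t$.

**Definition 1.** *A* frequency strategy *is a map $\Psi:\mathbb N^S\to\Delta(\mathcal A)$, used as $p_t=\Psi(N_{t-1})$. The frequency strategies are* defeated *if there is $c>0$ such that, against each of them, P2 can force $\limsup_t(r^*(q_t)-\hat r_t)\ge c$ almost surely.*

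Whatever P1 wishes to count can be included in the signal.

By linear programming duality, the minimum in (1) is the maximum of $\ell q$ over all $\ell\le r_p$ in the span of the rows of the matrices $P_a$. Hence there are finitely many *pieces* $i\in I$ with
$$r^*(q)=\max_{i\in I}\ell_iq,\qquad \ell_i\le r_{p^i},\qquad \ell_i\text{ constant on each }Q(q). \tag{2}$$
We take $I$ minimal and extend $r^*$ homogeneously. Each *cell* $C_i=\{q\in\mathbb R^B_+:\ell_iq=r^*(q)\}$ then has nonempty interior. Put $P^i=P_{p^i}$ and $C_D=\bigcap_{i\in D}C_i$. The regret against piece $i$ is
$$R_i(t)=\sum_{m\le t}\big(\ell_i(b_m)-r_{a_m}(b_m)\big),$$
so that $t(r^*(q_t)-\hat r_t)=\max_iR_i(t)$. If $Q(q)=\{q\}$ for all $q$, we call the structure *identifiable*. The POBE is then the Bayes envelope $\max_a r_aq$.

## 3 The Tally Reveals the Regret

Suppose that there are numbers $w_i>0$ and row vectors $f_i\in\mathbb R^S$ such that
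$$(f_i-f_j)P^k=w_i(\ell_i-\ell_k)-w_j(\ell_j-\ell_k)\qquad\text{for all }i,j,k\in I. \tag{4}$$
In words, the tally estimates the difference between two weighted regrets, whichever $p^k$ is being played. Given the pieces, (4) is a linear feasibility problem.

**Algorithm 1: Exponential Weights on the Tally**

1. At stage $t$ let $\mu_i\propto\exp(\eta_tf_iN_{t-1})$, where $\eta_t$ is a constant multiple of $t^{-1/2}$.
2. Let $\lambda_i\propto w_i\mu_i$, and play $p_t=\sum_i\lambda_ip^i$.

**Theorem 1.** *Let $(p^i,\ell_i)_{i\in I}$ be any finite family with $\ell_i\le r_{p^i}$ that satisfies (4). Under Algorithm 1, $\max_iR_i(t)\le O(\sqrt{t\log t})$ almost surely. In particular, if the pieces of the POBE satisfy (4), then a frequency strategy attains it.*

*Proof.* Exponential weights with bounded gains have regret $O(\sqrt t)$ on every sequence [13, Theorem 2.3]. Thus the sum over $m\le t$ of $f_i(s_m)-\sum_j\mu_jf_j(s_m)$ is at most $O(\sqrt t)$, where $\mu$ is the vector used at stage $m$.

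Put $\ell_\lambda=\sum_k\lambda_k\ell_k$. By (4), the expectation of the $m$-th term given the past and $b_m$ is the $b_m$ entry of
$$w_i(\ell_i-\ell_\lambda)-\sum_j\mu_jw_j(\ell_j-\ell_\lambda).$$
The last sum vanishes because $\lambda_j\propto w_j\mu_j$. Also $\ell_\lambda\le r_{p_m}$. The claim follows from Azuma's inequality and the Borel–Cantelli lemma. □

If P2 alone determines the signals, all the $P_a$ equal one matrix $H$. Then $\ell_i=f_iH$ for some $f_i$, and (4) holds with $w_i=1$. Similarly, if $S\ge AB$, then for almost every structure the $AB$ signal laws are linearly independent. One can then solve $f_aP_k=r_a$ for all actions $a,k$, and Theorem 1 applies.

### 3.1 An Example

In the treatment game of [4] the rewards are those of our clinic. Treatment 1 gives no information, while treatment 2 reports failure (signal $b$) or success (signal $c$). Take
$$p^1=(1-\epsilon,\epsilon),\qquad p^2=(0,1),\qquad \ell_i=r_{p^i}.$$
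Then (4) holds with $w=(1,\epsilon)$, $f_1=0$ and $f_2=(1-\epsilon)(e_c-e_b)^\top$. So the full Bayes envelope is attained from the tally up to $\epsilon$, for any $\epsilon>0$.

## 4 P2 Can Move the Signals

We now look for necessary conditions. The first step is to pass to finite horizons.

**Lemma 1.** *If the frequency strategies are not defeated, then there are horizons $T_n\to\infty$ and frequency strategies $\Psi_n$ with $\mathbf E R_i(\theta)\le o(T_n)$, uniformly over $i$, over P2's strategies and over stopping times $\theta\le T_n$.*

*Proof.* Otherwise there is $c>0$ such that, for every large $T$ and every $\Psi$, P2 can achieve $\mathbf ER_i(\theta)\ge cT$ for some $i$ and some $\theta\le T$. Let $M$ bound the increments of the regrets. Then $R_i(\theta)\ge cT/2$ with probability at least $c/(2M)$.

Fix $\Psi$, and note that $\Psi(z+\cdot)$ is again a frequency strategy. P2 plays in phases. At time $t$, with tally $z$, he picks a large $T\ge t$ with $Mt\le cT/4$, and plays the strategy above against $\Psi(z+\cdot)$ for $T$ stages. With conditional probability at least $c/(2M)$, some average regret reaches $c/8$ during the phase. By the conditional Borel–Cantelli lemma this happens infinitely often. □

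Fix such a sequence and write $T=T_n$. For $|z|\le T$, let $V_i(z)$ be the largest expected increase of $R_i$ that P2 can obtain, starting from the tally $z$ and stopping by stage $T$. Then
$$0\le V_i\le MT,\qquad V_i(0)=o(T),$$
and $R_i(t)+V_i(N_t)$ is a supermartingale under every strategy of P2.

A function $F_n$ of the tally is identified with $y\mapsto F_n(\lfloor Ty\rfloor)$. All points $y$ below satisfy $y\ge0$ and $|y|<1$, and cones are truncated accordingly.

**Definition 2.** *For $D\subseteq I$, a point $y$ is* $D$-tight *if there are tallies $z_n$ with $z_n/T\to y$ and $V_i(z_n)=o(T)$ for all $i\in D$. A piece $i$ is* regular *if $P^i$ has rank $S$ and $p^i$ is the only maximizer in (1) at interior points of $C_i$.*

The origin is $I$-tight, and limits of $D$-tight points are $D$-tight.

In the next two lemmas, "P2 plays $q$" means that he plays the element of $Q(q)$ that is worst for the current mixed action $p$. This does not change the law of the signal. The expected increment of $R_j$ is then $\ell_jq-r^*(q)+g(p,q)$, where
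$$g(p,q)=r^*(q)-\min_{q'\in Q(q)}r_pq'\ge0.$$
Suppose that $i$ is regular and that $q$ ranges over a compact subset of $\operatorname{int}C_i\cap\Delta(\mathcal B)$. By continuity, $g$ is bounded away from zero when $p$ is bounded away from $p^i$. So if P2 uses only such $q$, starting from a tally with $V_i=o(T)$, then
$$\mathbf E\sum_t g=o(T)\qquad\text{and}\qquad \mathbf E\sum_t\|p_t-p^i\|=o(T). \tag{5}$$

**Lemma 2.** *If $y$ is $D$-tight, $i\in D$ is regular and $q\in C_D$, then $y+P^iq$ is $D$-tight.*

*Proof.* Take $q'\in\operatorname{int}C_i$ close to $q$, and let P2 play $q'/|q'|$ for $\lfloor|q'|T\rfloor$ stages from $z_n$. By (5) the final tally is $T(y+P^iq')+o(T)$ in mean. For $j\in D$, the supermartingale property bounds the expected final value of $V_j$ by
$$V_j(z_n)+T(r^*(q')-\ell_jq')+o(T).$$
Since $r^*(q)=\ell_jq$, the claim follows by letting $q'\to q$. □

We shall repeatedly use the following identity. Draw $\pi$ with density $\phi$ relative to the uniform law on $\Delta(\mathcal S)$, and then draw $m$ independent signals from $\pi$. Their tally equals $k$ with probability
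$$\mathbf E\,\phi(\xi_k)\Big/\binom{m+S-1}{S-1}, \tag{6}$$
where $\xi_k$ is Dirichlet with parameters $(k_s+1)_s$, and so concentrates at $k/m$. Suppose that $\pi$ is uniform on a ball. Then, for $m$ of order $T$, the tally is asymptotically uniform on the dilated ball, in total variation. Moreover, each $k$ with $k/m$ well inside the ball has probability at least a constant times $T^{1-S}$.

**Lemma 3.** *If $i$ is regular, then $\Psi_n\to p^i$ in measure on every open set of $\{i\}$-tight points.*

*Proof.* Let $y$ be $\{i\}$-tight, and let $q_0\in\operatorname{int}C_i\cap\Delta(\mathcal B)$. Since $P^i$ has rank $S$, the law $P^iq_0$ has full support. Moreover there are $\gamma>0$ and a ball $O$ around $P^iq_0$ with the following property. Whenever $\|p-p^i\|\le\gamma$, every law in or near $O$ equals $P_pq$ for some $q$ in a fixed compact subset of $\operatorname{int}C_i$. Call a stage *good* if $\|p_t-p^i\|\le\gamma$, and *bad* otherwise.

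P2 draws $\pi$ uniformly from $O$. He simulates a reference tally $N'$, which starts at $z_n$ like the true tally $N$ and has independent increments of law $\pi$. He couples the two as follows.

- At a good stage with $N=N'$, he induces the law $\pi$, and $N'$ copies the signal.
- At a good stage with $N\ne N'$, he picks $s,s'$ with $N(s)<N'(s)$ and $N(s')>N'(s')$. He induces $\pi+\kappa(e_s-e_{s'})$, for a small fixed $\kappa$. With probability $\kappa$ the true signal is $s$ and the reference signal is $s'$. Otherwise they agree.
- At a bad stage he plays $q_0$, and $N'$ moves independently.

By (5) the expected number of bad stages is $o(T)$. A bad stage raises $\|N-N'\|_1$ by at most $2$, and a stage of the second kind lowers it by $2\kappa$ in expectation. Hence $N=N'$ at all but $o(T)$ stages in expectation, and
$$\mathbf E\sum_t\|\Psi_n(N'_t)-p^i\|=o(T).$$
By (6), $\Psi_n\to p^i$ in measure on $y+\{u\pi:u>0,\ \pi\in O\}$. Every point of an open set of $\{i\}$-tight points lies in a set of this form. □

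Consequently, let $i,j$ be regular with $p^i\ne p^j$. A convex cone of $\{i\}$-tight points and a convex cone of $\{j\}$-tight points have disjoint interiors. If both interiors are nonempty, a hyperplane through the origin separates the cones.

**Theorem 2.** *Let $i,j$ be regular pieces with $p^i\ne p^j$, whose cells meet in dimension $B-1$. The frequency strategies are defeated unless there are $f\in\mathbb R^S$ and $w_i,w_j>0$ with*
$$fP^i=w_j(\ell_i-\ell_j),\qquad fP^j=w_i(\ell_i-\ell_j). \tag{7}$$

*Proof.* Put $F=C_i\cap C_j$. By Lemma 2 the cone $P^jF+P^iC_i$ is $\{i\}$-tight, and the cone $P^iF+P^jC_j$ is $\{j\}$-tight. Both have nonempty interior. So some $f\neq0$ is nonnegative on the first and nonpositive on the second.

Both cones contain $P^iF+P^jF$. Hence $fP^i$ and $fP^j$ vanish on $F$, which spans the kernel of $\ell_i-\ell_j$. They are therefore multiples of $\ell_i-\ell_j$. The multiples are nonzero by the rank assumption, and positive by the signs of $f$ on the two cones. □

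When there are two pieces, (7) is exactly (4). For the clinic, $P^1$ is the identity, so $f$ is proportional to $(1,-1)$. Then $fP^2$ is proportional to $(1-2\alpha,\,2\beta-1)$, and (7) says that $\alpha=\beta$.

**Corollary 1.** *Let $2\le S\le B\le A(S-1)+1$. Suppose that the $r_a$ are distinct and that no action is a best response to every $q$. Then for almost every signalling structure the frequency strategies are defeated.*

*Proof.* Almost every structure is identifiable and has all $P_a$ of rank $S$. The pieces are then actions and are regular, and some two of them, $a$ and $a'$, have adjacent cells. The first equation in (7) determines $f\ne0$ from $P_a$ up to scale, if it is solvable at all. The second requires $fP_{a'}q=0$ for a fixed probability vector $q$ on the common face. This holds only for a null set of matrices $P_{a'}$. □

### 4.1 P1 has a small influence

Suppose now that $S=B$ and that every $P_p$ is invertible. Let $\Pi$ be the set of signal laws $\pi$ with $P_p^{-1}\pi>0$ for all $p$. P2 can *impose* any $\pi\in\Pi$, whatever P1 does, by playing $P_{p_t}^{-1}\pi$.

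**Lemma 4.** *Start from tallies $z_n$ with $z_n/T\to y$. Let P2 draw $\pi_0$ uniformly from a ball in $\Pi$ and impose it for $\eta T$ stages. Let him then impose $\pi(u)\in\Pi$ at elapsed time $uT$, where $\pi(\cdot)$ is a fixed piecewise constant function on $[\eta,u_1]$ and $|y|+u_1<1$. Put*
$$\gamma(u)=y+\eta\pi_0+\int_\eta^u\pi(u')\,du'.$$
*If uniformly bounded row vector functions $G_n$ converge weakly to $G$, then*
$$\frac1T\,\mathbf E\sum_t G_n(N_{t-1})\,e_{s_t}\ \longrightarrow\ \mathbf E\int_\eta^{u_1}G(\gamma(u))\,\pi(u)\,du,$$
*where the sum omits the first $\eta T$ stages.*

*Proof.* By (6), the tally after the first $\eta T$ stages is asymptotically uniform on a ball of radius of order $T$. Its law therefore changes by $o(1)$ in total variation under shifts of size $o(T)$ within its hyperplane. The later increments are independent of it, and their sums are within $o(T)$ of their means with probability tending to one. So the rescaled occupation measure of each constant stretch, spread over lattice cubes, converges in total variation to that of $\gamma$, which is absolutely continuous. □

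We call $q^*\in\Delta(\mathcal B)$ an *equalizer* if it has full support and $r_aq^*$ does not depend on $a$. Matching pennies and prediction under the Hamming loss satisfy the assumptions of the next theorem.

**Theorem 3.** *Let the $r_a$ be affinely independent and have an equalizer, and let $H$ be an invertible signal matrix. There is $\delta>0$ such that the following holds whenever all $\|P_a-H\|\le\delta$. If (4) has a solution, then a frequency strategy attains the POBE. Otherwise the frequency strategies are defeated.*

*Proof.* Choose $\delta$ so that all $P_p$ are invertible and all $P_aq^*$ lie in $\Pi$. The pieces are the actions, and all are regular. Because of the equalizer, each $C_D$ spans the subspace on which the actions in $D$ tie. By Theorem 1, it remains to derive (4) when the frequency strategies are not defeated.

Put $f_{ab}=(r_a-r_b)P_a^{-1}$. By Theorem 2, $f_{ba}$ is a negative multiple of $f_{ab}$.

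*Step 1: signs.* Let $a,d\in D$ and $b\ne a$. By Lemma 2 the cones $P_dC_D+P_aC_a$ and $P_aC_{\{a,b\}}+P_bC_b$ are $\{a\}$-tight and $\{b\}$-tight respectively. Both contain $P_aC_{\{a,b\}}$, so the functional that separates them is a positive multiple of $f_{ab}$. Hence
$$f_{ab}P_dq\ge0\quad\text{for }q\in C_D,\qquad\text{with equality if }b\in D. \tag{8}$$

Let $K$ be the span of $C_{\mathcal A}$. Taking $D=\mathcal A$ in (8) shows that $W=P_aK$ does not depend on $a$.

For each $c$ choose $\xi_c\in\mathbb R^B$ with $|\xi_c|=0$ and $(r_a-r_c)\xi_c=1$ for all $a\ne c$. Taking $D=\mathcal A\setminus\{c\}$ in (8) shows that, for $a,d\ne c$,
$$P_d\xi_c=\alpha P_a\xi_c\pmod W$$
with $\alpha\ge0$. Since $P_d\xi_c\notin W$, in fact $\alpha>0$.

*Step 2: $\alpha=1$.* Put $\pi^*=P_dq^*$ and $\theta=\epsilon P_d\xi_c$, with $\epsilon>0$ so small that $\pi^*\pm\theta\in\Pi$. For $0\le v\le1$ the vector $\pi^*+v\theta$ lies in both $P_dC_d$ and $P_aC_a$. Fix $\pi_a\in\Pi\cap\operatorname{int}P_aC_a$. Starting from the origin, P2 imposes in turn:

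1. a law $\pi_0$ drawn from a small ball inside $\Pi\cap\operatorname{int}P_dC_d$, for $\eta T$ stages;
2. the law $\pi^*+\theta$, for $T/3$ stages;
3. the law $\pi_a$, for $M'\eta T$ stages, where $M'$ is so large that always $\pi_0+M'\pi_a\in\operatorname{int}P_aC_a$;
4. the law $\pi^*-\theta$, for $T/3$ stages.

The limiting path lies in $\operatorname{int}P_dC_d$ during the second leg and in $\operatorname{int}P_aC_a$ during the fourth. By Lemmas 2 and 3, $\Psi_n$ tends to $d$ and to $a$ on these two sets. Apply Lemma 4, along a subsequence, to $G_n=(r_c-r_p)P_p^{-1}$ with $p=\Psi_n$. This gives
$$\frac{\mathbf ER_c}{T}=-\frac{f_{dc}(\pi^*+\theta)}3-\frac{f_{ac}(\pi^*-\theta)}3+O(\eta)+o(1)=\frac{\epsilon(\alpha-1)}3+O(\eta)+o(1).$$
As $V_c(0)=o(T)$, we get $\alpha\le1$. Exchanging $a$ and $d$ gives $\alpha=1$.

*Step 3: the weights.* Let $y_c\in\mathbb R^S/W$ be the common class of $P_a\xi_c$, $a\ne c$. Any $A-1$ of the $y_c$ form a basis. So there is a relation $\sum_c\kappa_cy_c=0$ with no zero coefficient.

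The functional $f_{ab}$ is positive at $y_b$, negative at $y_a$, and zero at the other $y_c$. Hence all the $\kappa_c$ have one sign, which we take to be positive.

Put $w_c=1/\kappa_c$, fix an action $a_0$, and define functionals $f_a$ vanishing on $W$ by
$$f_ay_c=w_{a_0}1_{\{c=a_0\}}-w_a1_{\{c=a\}}.$$
This respects the relation. Both sides of (4), for the triple $a,b,k$, vanish on $K$. On each $\xi_c$ with $c\ne k$, both equal $w_b1_{\{c=b\}}-w_a1_{\{c=a\}}$. So (4) holds. □

## 5 The General Case

In Theorem 3 each best response comes with a single signal matrix. When several actions have the same rewards and different signals, P1 has a new option. She can alternate between them in a pattern tied to the tally, so that their biases cancel along every path. Deciding whether such a pattern exists is as hard as tiling the plane.

**Theorem 4.** *Fix a rational $\delta_0\in(0,1/10]$. Consider identifiable games with rational data and $S=B=11$, in which the signal equals P2's action with probability at least $1-2\delta_0$. It is undecidable whether a frequency strategy attains the POBE in such a game. More precisely, no algorithm separates the following two cases:*

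*(i) some frequency strategy has regret at most $O(\sqrt{t\log t})$ almost surely;*

*(ii) the frequency strategies are defeated.*

*Proof.* See the Appendix. □

*Remark 1.* The games in the proof are easy for a player who remembers the order of the signals. All the $P_p$ are invertible and well conditioned, so she can run exponential weights on the unbiased estimates $r_aP_{p_t}^{-1}e_{s_t}$. The whole difficulty comes from forgetting the order.

Our negative results use P2's ability to move the tally in every direction. They do not cover structures with more signals than P2 has actions. In particular, we have not determined the generic answer for $B<S<AB$. It would also be interesting to know whether Theorem 4 remains true for rules that are continuous functions of the signal frequency.

## A Proof of Theorem 4

We use two published results.

- It is undecidable whether a finite set of Wang tiles can tile $\mathbb Z^2$ [14]. By compactness, if it cannot, then it cannot tile some $L\times L$ square.
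- For compactly supported Lipschitz $F:\mathbb C\to\mathbb C$, the area of $\{|\partial F|>\lambda\}$ is at most a constant times $\|\bar\partial F\|_1/\lambda$. This is the weak $(1,1)$ inequality for the Beurling transform [15, Chapter II].

The use of the second fact to exclude fine mixtures of gradients is borrowed from the theory of microstructure [16].

**The game.** Give each pair $(k,c)$, where $k\in\mathbb Z_4$ and $c$ is a Wang tile, its own power $\nu(k,c)$ of $4$. A sum of at most three such numbers determines its terms. With $\mathrm i=\sqrt{-1}$, define $\phi(k,c)\in\mathbb Z^6$ by
$$\phi_1+\mathrm i\phi_2=\mathrm i^k,\qquad \phi_3=\nu(k,c),\qquad \phi_{j+3}=-\phi_j.$$

A *pattern* is a tuple $\tau=(k,c,c',c'')$ in which $c'$ fits east of $c$ and $c''$ fits north of $c$. We may assume that a pattern exists. Put
$$u(\tau)=\phi(k+1,c')-\phi(k,c),\qquad v(\tau)=\phi(k-1,c'')-\phi(k,c).$$
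The pair $(u_3,v_3)$ determines $\tau$. Also
$$u_1+\mathrm iu_2=(\mathrm i-1)\mathrm i^k,\qquad v_1+\mathrm iv_2=\mathrm i(u_1+\mathrm iu_2). \tag{9}$$

Let $\mathcal B=\mathcal S=\{X,Y,Z,*,\circ,1,\dots,6\}$. Put $\bar e_s=e_s-e_\circ$, $D_0=0$, and $D_j=(e_j-e_*)^\top$ for $1\le j\le6$. Let $\delta=10^{-6}\delta_0/\max_{j,\tau}(|u_j|+|v_j|)$. For each pattern define matrices $K_\tau$ and $L_\tau$, whose only nonzero columns are
$$K_\tau e_Z=u_3\bar e_X+v_3\bar e_Y,$$
$$L_\tau e_X=\sum_ju_j\bar e_j,\qquad L_\tau e_Y=\sum_jv_j\bar e_j,\qquad L_\tau e_Z=-\delta\sum_j(u_ju_3+v_jv_3)\bar e_j.$$

P1's actions are the pairs $(j,\tau)$ with $0\le j\le6$. She *passes* if $j=0$ and *bets* otherwise. Let $H$ be the channel that replaces P2's action by a uniform signal with probability $\delta_0$. Set
$$r_{(j,\tau)}=\ell_j=D_jH,\qquad P_{(j,\tau)}=(I-\delta M_{(j,\tau)})H,\qquad M_{(j,\tau)}=K_\tau+1_{\{j=0\}}L_\tau.$$
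The columns of $M_a$ sum to zero, and $\|\delta M_a\|_{1\to1}\le1.2\cdot10^{-5}\delta_0$. So these are signal matrices of the required accuracy.

Every mixture $M_p$ satisfies $M_p^3=0$. Hence $P_p$ is invertible, the pieces are $\ell_0,\dots,\ell_6$, and
$$\ell_jP_p^{-1}=D_j+\delta\beta_j(p),\qquad \beta_j(p)=D_jM_p+\delta D_jM_p^2. \tag{10}$$
Write $\langle h\rangle=\sum_{j,\tau}p(j,\tau)h(\tau)$ and $\langle h\rangle_0=\sum_\tau p(0,\tau)h(\tau)$. The *bias* $\beta_j$ has at most three nonzero entries:
$$\beta_j(X)=\langle u_j\rangle_0,\qquad\beta_j(Y)=\langle v_j\rangle_0,$$
$$\beta_j(Z)=\delta\big(\langle u_j\rangle_0\langle u_3\rangle+\langle v_j\rangle_0\langle v_3\rangle-\langle u_ju_3+v_jv_3\rangle_0\big). \tag{11}$$
Note that $\beta_0=0$ and $\beta_{j+3}=-\beta_j$ for $j=1,2,3$.

**Lemma 5.** *If the tiles can tile the plane, then case (i) holds.*

*Proof.* Let $c(x,y)$ be a tiling. At a tally $z$ with $(z_X,z_Y)=(x,y)$, put $k=x-y \bmod 4$ and $\Phi(z)=\phi(k,c(x,y))$, with $\Phi_0=0$. P1 uses the pattern $(k,c(x,y),c(x+1,y),c(x,y+1))$. She draws $j$ from $\lambda_j\propto\exp(\eta_tD_jz)$, with $\eta_t$ as in Algorithm 1.

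Since she uses a single pattern, (11) gives $\beta_j(Z)=0$. Thus for every signal $s$,
$$\beta_j(p)e_s=\lambda_0\big(\Phi_j(z+e_s)-\Phi_j(z)\big).$$
By (10), up to a martingale with bounded increments, $R_j(t)$ equals
$$\sum_{m\le t}\Big(D_j-\sum_i\lambda_iD_i\Big)e_{s_m}+\delta\sum_{m\le t}\lambda_0\Big(\Delta_m\Phi_j-\sum_i\lambda_i\Delta_m\Phi_i\Big).$$
Here $\lambda$ is the vector used at stage $m$, and $\Delta_m\Phi=\Phi(N_m)-\Phi(N_{m-1})$.

The first sum is at most $O(\sqrt t)$ by the bound for exponential weights. The function $\Phi$ is bounded, and $\lambda$ changes by $O(m^{-1/2})$ at stage $m$. Summation by parts shows that the second sum is $O(\sqrt t)$. □

For the converse, suppose that the frequency strategies are not defeated. Take $\Psi_n$ and $V_j$ as in Section 4. Pass to a subsequence along which $\beta_j(\Psi_n)$ converges weakly to a bounded function $\bar\beta_j$. We use the following sets.

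- $\Pi_0$ is the open Euclidean ball of radius $10^{-2}$ in $\Delta(\mathcal S)$ around the uniform law. It is contained in $\Pi$.
- $O\subset\Pi_0$ is the open ball of radius $10^{-3}$ around the uniform law plus $(e_*-e_\circ)/200$.
- $\Lambda$ is the cone, including $0$, over the laws $\pi\in\Pi_0$ with $D_j\pi=0$ for all $j$.
- $\Gamma=\{u\pi:u>0,\ \pi\in O\}$ and $\Omega=\Lambda+\Gamma$. Both are open convex cones.

**Lemma 6.** *Every point of $\Lambda$ is $I$-tight, and the probability of betting under $\Psi_n$ tends to zero in measure on $\Omega$.*

*Proof.* Let $\pi\in\Pi_0\cap\Lambda$, and put $\pi_\eta=\pi-\eta(e_*-e_\circ)$ for a small $\eta>0$. Starting from the origin, P2 plays
$$q=H^{-1}(I-\delta K_p)^{-1}\pi_\eta,\qquad K_p=\sum_{j,\tau}p(j,\tau)K_\tau.$$
This is a probability vector. Since $D_jK_p=0$, we have $\ell_jq=\eta$ for all $j\ge1$. The expected increment of $R_1$ is therefore $\eta$ times the probability of passing, so the expected number of passes is $o(T)$.

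The signal law differs from $\pi_\eta$ by at most a constant times the probability of passing. After $uT$ stages the tally is thus $uT\pi_\eta+o(T)$ in mean. All regrets have expected increments at least $-\eta$, so the final $V_j$ have mean at most $\eta T+o(T)$. Letting $\eta\to0$ proves the first claim.

Next, start from a point of $\Lambda$ and impose a law $\pi$ drawn uniformly from $O$. By (10), every bet has expected reward $D_j\pi+\delta\beta_j\pi\le-1/400$. Since $V_0=o(T)$ at the start, the expected number of bets is $o(T)$. The second claim follows from (6). □

For a function $U$ on tallies, let $\nabla U(z)$ be the row vector with entries $U(z+e_s)-U(z)$. Put
$$U_j(z)=-\big(V_j(z)+D_jz\big)/\delta,\qquad \Omega'=\Omega\cap\{|y|<1/2\}.$$

**Lemma 7.** *For $1\le j\le6$ we have $\nabla U_j-\beta_j(\Psi_n)\to0$ locally in $L^1$ on $\Omega'$. Moreover, $\bar\beta_j=0$ on $\Gamma\cap\{|y|<1/2\}$.*

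*Proof.* Let $\zeta_j(z)=\nabla V_j(z)+(\ell_j-r_p)P_p^{-1}$, with $p=\Psi_n(z)$. The supermartingale property says that $\zeta_j\pi\le0$ for all $\pi\in\Pi_0$. Since the closure of $O$ lies inside $\Pi_0$, there is a constant $M''$ with
$$\|\zeta_j\|\le-M''\zeta_j\pi\qquad\text{for }\pi\in O. \tag{12}$$

Fix $y_0\in\Lambda$, $\pi\in O$ and $u>0$ with $|y_0|+u<1/2$. Let $\hat\pi\in\Pi_0$ be the orthogonal reflection of $\pi$ in the subspace $\bigcap_j\ker D_j$. Then $\pi+\hat\pi\in\Lambda$, and $\pi$ and $\hat\pi$ have the same $X$, $Y$ and $Z$ coordinates.

Starting from tallies that witness the tightness of $y_0$, P2 imposes in turn:

1. a law drawn uniformly from $O$, for $\eta T$ stages, with $\eta$ small;
2. the law $\pi$, for $uT$ stages;
3. the law $\hat\pi$, for $uT$ stages.

The limiting path lies in $\Omega$. By Lemmas 4 and 6, the expected number of bets is $O(\eta T)+o(T)$, and so is the absolute value of P1's expected reward. The expected change of $D_jN$ is $O(\eta T)$.

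Write $\pi_t$ for the law imposed at stage $t$. Using (10), $V_j\ge0$, and the fact that $V_j=o(T)$ at the start, we get
$$0\ \ge\ \mathbf E\sum_t\zeta_j\pi_t\ \ge\ \mathbf ER_j-o(T)\ \ge\ \delta\,\mathbf E\sum_t\beta_j\pi_t-O(\eta T)-o(T).$$
Apply this to both $j$ and $j+3$, whose biases are opposite. It follows that
$$\Big|\mathbf E\sum_t\zeta_j\pi_t\Big|+\Big|\mathbf E\sum_t\beta_j\pi_t\Big|\le O(\eta T)+o(T). \tag{13}$$

Now draw $\pi$ uniformly from $O$, independently of the first leg. Fix a compact subset of $(y_0+\Gamma)\cap\{|y|<|y_0|+u\}$. By (6), the second leg visits each tally in its dilation by $T$ with probability at least a constant times $T^{1-S}$. The constant does not depend on $\eta$, once $\eta$ is small.

By (12) and (13), the upper limit of the $L^1$ norm of $\zeta_j$ on this compact set is $O(\eta)$, and hence zero. The vector $\zeta_j$ differs from $\delta(\beta_j-\nabla U_j)$ by at most a constant times the probability of betting. This proves the first claim.

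It follows that $\bar\beta_j$ is the gradient of a Lipschitz function $h_j$ on the convex set $\Omega'$. By (11), $h_j$ depends only on the coordinates $X$, $Y$ and $Z$. Extend it continuously to the closure.

Take $y_0=0$, a fixed $\pi\in O$, and $u<1/4$. By Lemma 4 and (13), letting $n\to\infty$ and then $\eta\to0$, we obtain $h_j(u\pi+u\hat\pi)=h_j(0)$. The left side equals $h_j(2u\pi)$. So $h_j$ is constant on $\Gamma\cap\{|y|<1/2\}$. □

**Lemma 8.** *If the tiles cannot tile the plane, then case (ii) holds.*

*Proof.* Suppose otherwise, so that Lemmas 6 and 7 apply. Fix a closed cube inside $\Gamma\cap\{|y|<1/2\}$. "Almost all" will mean all but a vanishing fraction of the tallies in its dilation by $T$.

*Step 1: P1 uses pure patterns.* By (11), up to a constant times the probability of betting,
$$\beta_3(Z)=-\delta\,(\operatorname{Var}u_3+\operatorname{Var}v_3),$$
where the variances are taken under $\Psi_n(z)$. The weak limit is zero by Lemma 7, so the variances tend to zero in $L^1$.

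Since $(u_3,v_3)$ determines the pattern, $\Psi_n(z)$ is close in measure to a single action $(0,\tau(z))$. Thus, up to an error that tends to zero in $L^1$,
$$U(z+e_X)-U(z)=u(\tau(z)),\qquad U(z+e_Y)-U(z)=v(\tau(z)). \tag{14}$$
The right sides are integer vectors. Comparing the two ways around a lattice square gives, for almost all $z$, the exact identity
$$u(\tau(z))+v(\tau(z+e_X))=v(\tau(z))+u(\tau(z+e_Y)). \tag{15}$$

*Step 2: two local behaviours.* Let $k(z)$ be the first entry of $\tau(z)$. By (9), the first two coordinates of (15) say that
$$\mathrm i^{k(z+e_Y)}-\mathrm i\cdot\mathrm i^{k(z+e_X)}=(1-\mathrm i)\,\mathrm i^{k(z)}.$$
There are exactly two solutions:
$$k(z+e_X)=k(z)+\chi(z),\qquad k(z+e_Y)=k(z)-\chi(z),\qquad\chi(z)\in\{0,1\}.$$
Suppose that (15) also holds at $z+e_X$ and $z+e_Y$. Computing $k(z+e_X+e_Y)$ in two ways gives
$$2\chi(z)\equiv\chi(z+e_X)+\chi(z+e_Y)\pmod4.$$
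So the three values of $\chi$ agree.

*Step 3: $\chi=1$ produces a tiling.* Suppose that $\chi(z)=1$, and write $k=k(z)$. The third coordinate of (15) reads
$$\nu(k+1,c'(z))+\nu(k,c''(z+e_X))+\nu(k-1,c(z+e_Y))$$
$$=\nu(k+1,c(z+e_X))+\nu(k,c'(z+e_Y))+\nu(k-1,c''(z)).$$
Hence $c'(z)=c(z+e_X)$ and $c''(z)=c(z+e_Y)$.

Choose $L$ so that no $L\times L$ square can be tiled. For almost all $z$, (15) holds throughout the square of side $L+2$ with corner $z$ in the $X,Y$ directions. If $\chi(z)=1$ for such a $z$, then by Step 2 the tiles $c(\cdot)$ would tile an $L\times L$ square. Therefore $\chi(z)=0$ for almost all $z$.

*Step 4: $\chi=0$ is impossible.* Subtract from $U_1+\mathrm iU_2$ its mean over the cube, divide by $T$, and interpolate. By Lemma 7 the gradient is bounded in $L^1$ and tends weakly to zero. By the compactness of the embedding of $W^{1,1}$ in $L^1$, the function itself tends to zero in $L^1$.

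By Fubini's theorem we can choose, for each $n$, a lattice slice of the cube in the $X,Y$ directions on which three quantities tend to zero: the mean modulus of this function, the mean error in (14), and the fraction of sites without $\chi=0$. Regard the slice as a square in $\mathbb C$. Let $F_n$ be the piecewise affine interpolation on it, with each lattice square cut into two triangles.

On a lattice square with $\chi(z)=0$, (9) and (14) show that the two partial derivatives of $F_n$ are $\omega$ and $\mathrm i\omega$, up to the errors in (14). Here $\omega=(\mathrm i-1)\mathrm i^{k(z)}$. Consequently
$$F_n\to0\ \text{ in }L^1,\qquad\bar\partial F_n\to0\ \text{ in }L^1,\qquad|\partial F_n|\to\sqrt2\ \text{ in measure}.$$
Let $\psi$ be a smooth cutoff supported in the square and equal to $1$ near its centre. Then $\bar\partial(\psi F_n)\to0$ in $L^1$. By the weak $(1,1)$ inequality, $\partial(\psi F_n)\to0$ in measure. This contradicts $|\partial F_n|\to\sqrt2$. □

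The game is computable from the tiles. By Lemmas 5 and 8, an algorithm separating cases (i) and (ii) would decide whether the tiles can tile the plane. This proves Theorem 4. □
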